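# Continuous Finite Subprograms in Semiinfinite Programming

Claude

*Autonomous unpublished manuscript*

We consider smooth convex semiinfinite programs on a compact convex set in $R^n$, with $p$ parameters in the constraints and a compact connected manifold with corners as index set. After almost every polynomial perturbation of sufficiently high degree, $n+p$ continuously moving constraints give the exact optimal value wherever the Slater condition holds and the solution is unique. The number $n+p$ is best possible. For compact families with continuous optimal value, a Helly-type theorem gives an approximate version without smoothness or perturbation.

## 1. INTRODUCTION

A *family of semiinfinite programs* consists of the problems

$$(\mathrm P_\theta)\qquad \inf\ f(x,\theta)\quad\text{s.t.}\quad g(x,t,\theta)\le 0,\quad t\in T,\qquad x\in D,$$

where $D\subset R^n$ is compact and convex, $n\ge1$, and $\theta$ ranges over a space of dimension $p$. The constraints indexed by a finite set $\tau\subset T$ define a *finite subprogram*.

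Ben-Tal, Rosinger, and Ben-Israel [2] used Klee's Helly-type theorem to reduce a convex program, with compact $T$ and a Slater point, to a subprogram with at most $n$ constraints. Borwein [5] extended this to quasiconvex programs. In both papers $\tau$ is found for one program at a time.

Since $T$ carries a topology, one can ask whether this reduction can be made continuous. *How many continuous maps $\tau_i(\theta)\in T$ are needed so that, for every $\theta$, the corresponding subprogram has the value of $(\mathrm P_\theta)$?* In general no finite number suffices (Example 4.2). We show that for generic smooth data the answer is $n+p$.

The closest earlier result is the local reduction of Hettich and Jongen [9]; see also [10, 16]. Near a point where all maximizers in $t$ are nondegenerate, it follows them by finitely many smooth maps. It does not apply at degenerate maximizers, such as that of $-t^4+y_1t^2+y_2t$ at $y=0$, and these survive perturbation. Their local structure was studied by Bryzgalova [6] and by Jongen and Zwier [12].

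A familiar transversality count bounds the number of active constraints by $n+p$ (compare [11]). Such a count does not supply continuous maps: the two square roots of a complex number cannot be covered by two continuous functions. Ostrand's covering theorem [15] supplies global maps, but only for approximate maximizers. We know of no earlier reduction by continuous maps that is global, exact, and valid at degenerate maximizers. The bound $n+p$ has the same form as the Forster–Swan bound for generators of a module [18].

Section 2 gives a criterion for covering a finite-valued map by $N$ continuous branches. In Section 3 we deduce that the critical zeros of a generic smooth $m$-parameter family of functions on $T$ lie on the graphs of $m$ continuous maps (Theorem 3.4). No convexity is needed there. Section 4 contains the reduction of convex programs and its sharpness (Theorems 4.1 and 4.3). Parameters that enter only the objective do not count toward $p$. Section 5 treats nongeneric data.

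Throughout, smooth means $C^\infty$ and $\dim$ is covering dimension [8].

## 2. COVERS BY CONTINUOUS BRANCHES

Let $B$ be a separable metric space, $T$ a compact metric space, and $Z\subset B\times T$ a closed set with fibers $Z(b)\subset T$. Fix a finite open cover $\mathcal O$ of $T$, whose members we call *colors*.

A *sheet* is a closed subset of $Z$, possibly empty, with at most one point over each $b$, together with a locally constant assignment to each of its points $(b,t)$ of a color containing $t$. Since $T$ is compact, a sheet is the graph of a continuous map on a closed subset of $B$. When $\mathcal O=\{T\}$ we call the sheets *plain*. Colors will be needed only to extend these maps to all of $B$.

For a finite set $I$ of labels, an *$I$-cover* is a family of sheets indexed by $I$ whose union is $Z$. A cover *over* $X\times U$, where $U\subset B$, is a cover of $X\times Z|_U$. Covers can be pulled back along continuous maps over $B$. Covers that agree on overlaps can be glued over open sets, or over finitely many closed sets.

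Let $E^k$ be the closed unit ball and $S^{k-1}$ its boundary, with $S^{-1}=\varnothing$. The *weight* $\omega(b)$ is the least integer $w\ge0$ with the following property, or $\infty$ if there is none:

> If $I$ is finite, $0\le k\le |I|-w$, and $U$ is a neighborhood of $b$, then every $I$-cover over $S^{k-1}\times U$ extends over $E^k\times U$ after $U$ is shrunk.

Equivalently, let $C(I)$ be the simplicial set whose $k$-simplices are $I$-covers over $\Delta^k\times U$, identified when they agree for a smaller $U$. It is a Kan complex, since a simplex retracts onto each horn. Thus $\omega(b)\le w$ means that every $C(I)$ is $(|I|-w-1)$-connected. Here $(-1)$-connected means nonempty, and lower connectivity is no condition. By adding empty sheets we regard $C(J)$ as a subcomplex of $C(I)$ for $J\subset I$. Then $C(J)\cap C(J')=C(J\cap J')$.

Suppose $Z(b)$ is finite. For $t\in Z(b)$, let $\omega_0(b,t)$ be the weight at $b$, for plain sheets, of the part of $Z$ near $(b,t)$. Put

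$$W(b)=\sum_{t\in Z(b)}\omega_0(b,t).$$

These numbers depend only on the local topological type of the projection $Z\to B$.

**Lemma 2.1.** *If $X$ is a convex subset of a Euclidean space, the weight of $X\times Z$ at $(x,b)$ equals the weight of $Z$ at $b$.*

*Proof.* Contracting a convex neighborhood of $x$ deforms any sphere of covers near $(x,b)$ into one that is independent of the variable in $X$. The extension property for $Z$ fills that sphere. For the converse, pull back to $X\times Z$, fill, and restrict to $\{x\}\times Z$. ■

**Lemma 2.2.** *If $Z(b)$ is finite, then $\omega(b)\le W(b)$ for every choice of colors.*

*Proof.* The case $Z(b)=\varnothing$ is trivial. We use two facts.

(a) Suppose that, among finitely many subcomplexes, any $r\ge1$ have a $(c-r+1)$-connected intersection. Then their union is $c$-connected. This follows by induction from the case of two subcomplexes; see [3, Section 10].

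(b) Suppose each sheet of a cover over $S^{k-1}\times U$ is divided into finitely many disjoint closed parts. Over $S^{k-1}\times\{b\}$, the parts of one sheet have disjoint compact projections. Triangulate the sphere finely and shrink $U$. Then over each closed simplex every sheet has at most one nonempty part, and that part has a point over $b$.

(i) Let $Z(b)=\{t\}$ and $w=\omega_0(b,t)$. For $J,L\subset I$, let $C^L(J)$ be the complex of plain $J$-covers in which each nonempty sheet germ with label in $L$ is given a single color containing $t$.

For $i\in J\setminus L$, the complex $C^{L\cup\{i\}}(J)$ is a union of copies of $C^L(J)$, one for each such color. Any two or more copies meet in $C^L(J\setminus\{i\})$. By (a) and induction on $|L|$, every $C^L(J)$ is $(|J|-w-1)$-connected.

By (b), applied to the division by colors, every sphere of colored covers is a simplicial map into the subcomplex $C^I(I)$ of $C(I)$. Hence $\omega(b)\le w$.

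(ii) Suppose that near $b$ the set $Z$ is the disjoint union of closed sets $Z',Z''$, with finite weights $w',w''$ and complexes $C',C''$. By (i) and induction on $|Z(b)|$, it remains to show that $\omega(b)\le w'+w''$. By (b), every sphere of covers is a simplicial map into

$$\mathcal G=\bigcup_{J\subset I}C'(I\setminus J)\times C''(J)\ \subset\ C(I).$$

It therefore suffices to prove that $\mathcal G$ is $(|I|-w'-w''-1)$-connected. Pass to geometric realizations and put

$$\widehat{\mathcal G}=\bigcup_{J\subset I}\operatorname{Cone}C'(I\setminus J)\times C''(J).$$

All cones have the same apex, and the cone on the empty set is the apex. The space $\widehat{\mathcal G}$ deformation retracts onto $C''(I)$, so it is $(|I|-w''-1)$-connected.

Let $\partial C''(J)$ be the union of the $C''(J')$ with $J'\subsetneq J$. We obtain $\widehat{\mathcal G}$ from $\mathcal G$ by attaching, in order of increasing $|J|$, the products of pairs

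$$\bigl(\operatorname{Cone}C'(I\setminus J),\,C'(I\setminus J)\bigr)\times\bigl(C''(J),\,\partial C''(J)\bigr).$$

Up to relative homotopy equivalence, the first pair has relative cells only in dimensions at least $|I|-|J|-w'+1$. For $J\ne\varnothing$, (a) shows that $\partial C''(J)$ is $(|J|-w''-2)$-connected. So the second pair likewise has relative cells only in dimensions at least $|J|-w''$. This is trivially true for $J=\varnothing$ as well.

Adding dimensions shows that the pair $(\widehat{\mathcal G},\mathcal G)$ is $(|I|-w'-w'')$-connected. This gives the required connectivity of $\mathcal G$. ■

The next proof adapts the method of successive refinements used in selection theory [14, 20].

**Lemma 2.3.** *Let $X\subset B$ be closed and $|I|=N$. Suppose that, for each $w\ge0$, the closure $X^w$ of $\{b\in X:\omega(b)\ge w\}$ has dimension at most $N-w$, and is empty if $w>N$. Then there is an $I$-cover over a neighborhood of $X$. It can be chosen to agree, near a closed set $X'\subset X$, with any $I$-cover given near $X'$.*

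*Proof.* We extend successively over $X^N,\dots,X^0$. Each step has the following form. A cover is given near a closed set $A'$, a closed set $A$ has dimension at most $j$, and $\omega\le N-j$ on $A\setminus A'$. We must extend the cover near $A\cup A'$.

Replace $A'$ by a small closed neighborhood, and remove its interior from $A$. We may then assume that $\omega\le N-j$ on all of $A$.

A *$k$-system* consists of:

- a locally finite family of open sets $U_\alpha$ covering $A\cup A'$, of which only a distinguished member $U_*$ may meet $A'$;
- for each nonempty set $\sigma$ of at most $k+1$ indices, a cover $c_\sigma$ over $\Delta^\sigma\times\bigcap_{\alpha\in\sigma}U_\alpha$, where $\Delta^\sigma$ is the simplex with vertex set $\sigma$.

The $c_\sigma$ must be compatible with passage to faces, and $c_*$ must be a restriction of the given cover. A $0$-system exists, because covers exist near each point of $A$.

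Given a $k$-system with $k<j$, choose open sets $U'_\alpha$ covering $A\cup A'$ with $\overline{U'_\alpha}\subset U_\alpha$. Each $b\in A\setminus A'$ has an open neighborhood $M_b$, missing $A'$, with three properties:

1. It lies in some $U'_\alpha$ and meets only finitely many of them.
2. It lies in $U_\alpha$ whenever it meets $U'_\alpha$.
3. For each set $\sigma$ of $k+2$ such indices, the cover already defined over $\partial\Delta^\sigma\times M_b$ extends over $\Delta^\sigma\times M_b$.

The last property is available because $k+1\le N-\omega(b)$.

Take a locally finite open refinement $(V_\beta)$ of the family consisting of $U'_*$ and the $M_b$, still covering $A\cup A'$, with $V_*=U'_*$ and every other member inside some $M_b$. Choose $r$ with $V_\beta\subset U'_{r(\beta)}$ and $r(*)=*$.

Let $\rho$ be a set of at most $k+2$ new indices whose sets have a common point. If $|r(\rho)|\le k+1$, pull back $c_{r(\rho)}$ by the simplicial map $r$. Otherwise $r$ is injective on $\rho$, and some $V_\beta$ with $\beta\in\rho$ lies in an $M_b$. This $M_b$ meets every $U'_\alpha$ with $\alpha\in r(\rho)$, so property 3 supplies the cover for $\rho$. We have constructed a $(k+1)$-system.

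Finally, shrink a $j$-system so that no point of $A\cup A'$ lies in more than $j+1$ of its members. Take a partition of unity $\lambda=(\lambda_\alpha)$ near $A\cup A'$, with closed supports in the $U_\alpha$. Near each point of $A\cup A'$, the map $b\mapsto(\lambda(b),b)$ takes values in the domain of one $c_\sigma$. The pullbacks agree on overlaps and define the desired cover. Near $A'$ we have $\lambda_*=1$, so it is the given cover there. ■

## 3. CRITICAL ZEROS OF GENERIC FAMILIES

In this section and the next, $T\subset R^e$ is a smooth compact connected submanifold with corners, of dimension $d\ge1$. Boxes, balls, and spheres are examples. Each point of $T$ is the origin of a chart with values in some $H_c=[0,\infty)^c\times R^{d-c}$.

Let $\mathcal E$ be the ring of smooth germs at such a point $t$, and $\mathfrak m$ its maximal ideal. For $h\in\mathcal E$ put

$$\mathcal J(h)=(t_1\partial_1h,\dots,t_c\partial_ch,\ \partial_{c+1}h,\dots,\partial_dh),\qquad Q_t(h)=\mathcal E/\mathcal J(h).$$

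The ideal $\mathcal J(h)$ consists of the derivatives of $h$ along vector fields tangent to all faces. We call $t$ *critical* if $Q_t(h)\ne0$, that is, if $t$ is critical for the restriction of $h$ to the open face containing $t$. Every maximizer is critical.

For a manifold $B$ and a smooth function $G$ on $B\times T$, let

$$Z_G=\{(b,t):G(b,t)=0,\ t\text{ is critical for }G(b,\cdot)\}.$$

This set is closed. Call $G$ *versal at $b$* if $Z_G(b)$ is finite and differentiation in $b$ gives a surjection

$$T_bB\longrightarrow\bigoplus_{t\in Z_G(b)}Q_t(G(b,\cdot)).\tag{1}$$

A *model* is a polynomial

$$F(u,t)=q_0(t)+\sum_{j=1}^{\mu}u_jq_j(t),\qquad u\in R^\mu,\quad t\in H_c,$$

where $q_0(0)=0$ and $q_1=1,q_2,\dots,q_\mu$ are monomials forming a basis of $Q_0(q_0)\neq0$.

We use the finite determinacy and versal unfolding theorems in the following form. See [1, 19] for $c=0$, and [7, 17] for boundaries and corners.

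**Theorem 3.1.** *Let $(b,0)\in Z_G$ in a chart, and let $Q_0(G(b,\cdot))$ be finite dimensional. Then near $(b,0)$*

$$G(b',t)=F(\phi(b'),\psi_{b'}(t)),$$

*where $F$ is a model, $\phi$ is smooth with $\phi(b)=0$, and $\psi_{b'}$ is a smooth family of local diffeomorphisms preserving $H_c$ and its faces, with $\psi_b(0)=0$.*

For each model we restrict $t$ to a small closed ball about $0$ in $H_c$, and then restrict $u$ to a sufficiently small closed cube $B_F$ about $0$. The set $Z_F$ is then compact and semialgebraic, and $Z_F(0)=\{0\}$. No critical point lies on the bounding sphere of the ball.

**Lemma 3.2.** *If $B_F$ is small enough, $F$ is versal at each of its points. Moreover, $B_F$ has a semialgebraic triangulation with the following properties.*

(a) *The fibers of $Z_F$ over open simplices of codimension $0$ are empty.*

(b) *The open star of each open simplex $\sigma$ is a product $\sigma\times\Gamma$, where $\Gamma$ is the open cone on the link of $\sigma$. For $u\in\sigma$, the part of $Z_F$ over this star is homeomorphic, over $\sigma\times\Gamma$, to $\sigma\times Z_F|_{\{u\}\times\Gamma}$.*

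*Proof.* Near the origin, the generators of $\mathcal J(F(u,\cdot))$ define a complex analytic space that is finite over the $u$-space. The direct image of its structure sheaf is coherent. By Nakayama's lemma the $q_j$ generate it near $u=0$. Hence each $F(u,\cdot)$ has finitely many critical points, and the $q_j$ span the direct sum of their local algebras. This proves versality.

Changing $u_1$ shifts the critical values without moving the critical points. So the projection of $Z_F$ has empty interior.

By semialgebraic triviality and triangulation [4, Chapter 9], we can triangulate $B_F$ so that, over each open simplex, $Z_F$ is a finite disjoint union of continuous graphs. Property (a) follows.

At a boundary point of a simplex, the cluster set of such a graph is a decreasing intersection of continua. It lies in a finite fiber, so it is one point. Thus each graph extends continuously to the closed simplex. By connectedness, its restriction to an open face is one of the graphs over that face.

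Consequently $Z_F$ consists of finitely many copies of closed simplices, glued along faces. The product structure given by barycentric coordinates lifts to each copy and respects the gluing. This proves (b). ■

Fix such a triangulation for each model. Let $\operatorname{cd}(u)$ be the codimension of the open simplex containing $u$.

Suppose $G$ is versal at $b$ and $Z_G(b)$ has $s$ points. Theorem 3.1 gives models $F_i$ and maps $\phi_i$, $i=1,\dots,s$. Near $b$, the set $Z_G$ is homeomorphic over $B$ to the disjoint union of the pullbacks $\phi_i^*Z_{F_i}$.

Differentiate the identity of Theorem 3.1 in $b'$. The contribution of $\psi_{b'}$ lies in $\mathcal J$, so the derivative of $\phi=(\phi_1,\dots,\phi_s)$ at $b$ is the map (1), written in suitable bases. Thus $\phi$ is a submersion near $b$. By Lemma 2.1,

$$W_G(b')=\sum_{i=1}^sW_{F_i}(\phi_i(b'))\tag{2}$$

for $b'$ near $b$. In this neighborhood, the set

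$$S_w=\Bigl\{b':\sum_i\operatorname{cd}(\phi_i(b'))\ge w\Bigr\}\tag{3}$$

is the preimage under a submersion of a closed semialgebraic set of codimension at least $w$. It is therefore relatively closed, and is a finite union of smooth submanifolds of codimension at least $w$.

**Lemma 3.3.** *For every model $F$ and every interior point $u$ of $B_F$, we have $W_F(u)\le\operatorname{cd}(u)$.*

*Proof.* We use induction on $w=\operatorname{cd}(u)$, for all models at once. Let $\sigma$ be the open simplex containing $u$, and let $s=|Z_F(u)|$. By Lemmas 2.1 and 3.2, $W_F$ is constant on $\sigma$. The case $s=0$ is trivial and includes $w=0$.

(i) Let $s\ge2$, and apply (2) and (3) to $G=F$ at $u$. The set $S_{w+1}$ has smaller dimension than $\sigma$. Hence some $u'\in\sigma$ near $u$ satisfies

$$\sum_i\operatorname{cd}(\phi_i(u'))\le w.$$

All $s$ points of $Z_F(u)$ continue along $\sigma$. By Lemma 3.2(a), every term of this sum is therefore positive, and so every term is less than $w$. Induction and (2) give $W_F(u)=W_F(u')\le w$.

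(ii) Let $s=1$, so that $w\ge1$. By Lemmas 2.1 and 3.2 we may work over $\Gamma$. Denote its apex by $0$, and the single point over the apex by $z$. At points of $\Gamma\setminus\{0\}$ near $0$, induction and Lemma 2.2 give $\omega\le\operatorname{cd}<w$. The subset of $\Gamma$ where $\operatorname{cd}\ge w'$ is closed and has dimension at most $w-w'$.

Take a plain $I$-cover over $S^{k-1}\times U$, where $U$ is a small neighborhood of $0$ and $k\le|I|-w$. Extend it radially to a collar of the sphere. In the base space

$$X=E^k\times(U\setminus\{0\}),$$

the set $X^{w'}$ has dimension at most $k+w-w'\le|I|-w'$, and is empty for $w'\ge w$. Lemma 2.3 gives a cover over $X$ that agrees with the given one over $S^{k-1}\times(U\setminus\{0\})$.

Add $E^k\times\{z\}$ to every sheet. The resulting sets are closed. They are still sheets, because $z$ is the only point over $0$. Since $I\ne\varnothing$, they form a cover over $E^k\times U$.

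Over the boundary sphere, each new sheet contains the given sheet with the same label. Attach to $E^k$ an outer collar carrying the given cover, and take unions of sheets with equal labels. This is a cover over a larger ball with exactly the prescribed boundary values. Hence $W_F(u)\le w$. ■

**Theorem 3.4.** *Let $Y$ be a smooth manifold of dimension $m\ge1$, and let $g:Y\times T\to R$ be smooth. Let $V$ be the space of polynomials on $R^e$ of degree at most $\ell$, where $\ell$ is sufficiently large in terms of $m$ and $d$. For almost every $v\in V$ there are continuous maps $t_1,\dots,t_m:Y\to T$ such that, for every $y\in Y$, each critical zero of $g(y,\cdot)+v$ is one of the points $t_i(y)$.*

*Proof.* Put $B=Y\times V$ and $G(y,v,t)=g(y,t)+v(t)$.

(i) We first show that, for almost every $v$, the family $G$ is versal at all points of $Y\times\{v\}$. This step is a standard argument of Tougeron [19], which we include to cover corners.

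For fixed $c$, let $\Sigma_k$ be the algebraic set of $k$-jets $h$ at $0\in H_c$ with

$$\dim\mathcal E/(\mathcal J(h)+\mathfrak m^k)\ge k.$$

Outside $\Sigma_k$, two consecutive ideals $\mathcal J(h)+\mathfrak m^i$, $0\le i\le k$, coincide. Nakayama's lemma then gives $\mathfrak m^{k-1}\subset\mathcal J(h)$ and $\dim Q_0(h)<k$. In particular, $\Sigma_{k'}$ projects into $\Sigma_k$ for $k'>k$.

Every polynomial $h$ of degree at most $k$ has an extension $h+\sum_it_i^{k+1}$ with finite-dimensional local algebra, since the generators of its ideal have pure powers as leading forms. Hence, for large $k'$, the set $\Sigma_{k'}$ does not contain the full preimage of any irreducible component of $\Sigma_k$. It follows that $\operatorname{codim}\Sigma_k\to\infty$.

Choose $k$ so that this codimension exceeds $m+d$ for all $c$, and let $\ell\ge(m+1)(k+1)$. By Hermite interpolation, $V$ realizes arbitrary $k$-jets at any $m+1$ distinct points. Parametric transversality now gives two conclusions for almost every $v$.

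First, no $k$-jet of any $g(y,\cdot)+v$ lies in $\Sigma_k$. Second, none of these functions has $m+1$ critical zeros. Indeed, such zeros on faces of dimensions $d_i$ would impose $m+1+\sum d_i$ conditions on $m+\sum d_i$ variables. For these $v$, the directions in $V$ alone make (1) surjective.

(ii) Choose the colors so that each lies in a subset of $T$ homeomorphic to a closed cube. Cover the versal points of $B$ by countably many neighborhoods in which (2) and (3) hold. In each, Lemmas 2.2 and 3.3 show that $\{\omega\ge w\}\subset S_w$.

For almost every $v$, the set $X=Y\times\{v\}$ is transverse to all the submanifolds making up all these sets $S_w$. Since they are relatively closed, the countable sum theorem gives $\dim X^w\le m-w$, with $X^w$ empty for $w>m$. By Lemma 2.3, $m$ sheets cover $Z_G$ over $X$.

(iii) One sheet consists of continuous maps $Y_O\to O$, $O\in\mathcal O$, on pairwise disjoint closed subsets of $Y$. By Tietze's theorem, each extends to a map $s_O$ from $Y$ into the cube containing $O$.

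Fix $t_0\in T$. Since $T$ is path connected, there is a homotopy $h_O$ in $T$ from the constant map $t_0$ to the inclusion of that cube. Choose continuous $\lambda_O:Y\to[0,1]$ with disjoint supports and $\lambda_O=1$ on $Y_O$. The map equal to $h_O(s_O(y),\lambda_O(y))$ on the support of $\lambda_O$, and to $t_0$ elsewhere, is continuous and extends the sheet. Doing this for each sheet gives $t_1,\dots,t_m$. ■

Applying the theorem to $g(x,t)-s$, with $y=(x,s)$, gives a global finite description of a generic semiinfinite constraint, convex or not.

**Corollary 3.5.** *Let $g:R^n\times T\to R$ be smooth and let $\ell$ be sufficiently large. For almost every $v\in V$ there are continuous $t_1,\dots,t_{n+1}:R^n\to T$ such that*

$$\max_{t\in T}\,[g(x,t)+v(t)]=\max_{1\le i\le n+1}\,[g(x,t_i(x))+v(t_i(x))]\qquad\text{for all }x\in R^n.$$

## 4. CONVEX PROGRAMS AND THEIR CONTINUOUS SUBPROGRAMS

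Consider the programs

$$(\mathrm C)\qquad\inf\ f(x,\theta,\xi)\quad\text{s.t.}\quad g(x,t,\theta)+v(t)\le0,\quad t\in T,\qquad x\in D,$$

under the following assumptions.

(A1) $T$ is as in Section 3, and $D\subset R^n$ is compact and convex.

(A2) $\theta$ ranges over a smooth $p$-dimensional manifold $\Theta$. The function $g$ is smooth on $R^n\times T\times\Theta$ and convex in $x$.

(A3) $\xi$ ranges over an arbitrary metric space. The function $f$ is continuous, and convex in $x$.

A *Slater point* is a point of $D$ satisfying all constraints strictly. Let $\Lambda_v$ be the set of $(\theta,\xi)$ for which (C) has a Slater point and a unique optimal solution $x^*(\theta,\xi)$.

**Theorem 4.1.** *Assume* (A1) *and* (A2)*, and let $\ell$ be sufficiently large in terms of $n+p$ and $d$. For almost every $v\in V$, and every $f$ satisfying* (A3)*, there are continuous maps*

$$\tau_1,\dots,\tau_{n+p}:\Lambda_v\to T$$

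*such that, for every $(\theta,\xi)\in\Lambda_v$, the point $x^*(\theta,\xi)$ is optimal for the subprogram with indices $\tau_i(\theta,\xi)$. In particular the optimal values agree. If $f$ is strictly convex in $x$, the optimal sets agree as well.*

*Proof.* (i) The map $x^*$ is continuous on $\Lambda_v$. Indeed, a limit of optimal solutions is feasible. It is no worse than any Slater point, since Slater points remain feasible for nearby parameters. These points are dense in the feasible set, so the limit is the unique optimal solution.

Apply Theorem 3.4 with $Y=R^n\times\Theta$, and put

$$\tau_i(\theta,\xi)=t_i(x^*(\theta,\xi),\theta).$$

Every index active at $x^*$ is a critical zero, and so is among the $\tau_i$.

(ii) We finish as in [2]. Suppose $\bar x$ is feasible for the subprogram and better than $x^*$. After moving it slightly toward a Slater point, we may assume that it satisfies strictly all constraints in an open neighborhood of the active indices. Outside that neighborhood, the constraints at $x^*$ have a uniform positive slack. Hence $x^*+\lambda(\bar x-x^*)$ is feasible for (C) and better than $x^*$ for small $\lambda>0$, a contradiction. ■

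**Example 4.2.** The perturbation cannot be omitted. Minimize $x\in[-1,1]$ subject to $\langle t,\theta\rangle\le x$ for $t\in S^1$, where $\theta$ lies in the open unit disk. For $\theta\ne0$, a finite subprogram has the correct value only if it contains the index $\theta/|\theta|$. If finitely many continuous maps $\tau_i$ sufficed, letting $\theta\to0$ along rays would place every point of $S^1$ among the $\tau_i(0)$.

The next result shows that $n+p$ cannot be lowered, even if a fixed error is allowed. Consequently $m$ cannot be lowered in Theorem 3.4.

**Theorem 4.3.** *Let $T$ be as in Section 3, let $\Theta$ be a compact metric space of dimension $p$, and let $D=[0,2]^n$ and $f(x)=|x|^2$. There are $\eta>0$ and a continuous $g$, affine in $x$ and smooth if $\Theta$ is a smooth manifold, with the following property. Whenever $\max_T|v|\le\eta$, every program* (C) *has a Slater point, and any continuous maps $\tau_1,\dots,\tau_N:\Theta\to T$ whose subprograms all give the optimal value within $1/2$ satisfy $N\ge n+p$.*

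*Proof.* Choose a finite open cover $U_1,\dots,U_r$ of $\Theta$ such that every open cover refining it has a point in at least $p+1$ members. Choose continuous $\phi_j:\Theta\to[0,1]$, smooth in the manifold case, with support in $U_j$ and $\max_j\phi_j=1$ everywhere.

Let $\chi_1,\dots,\chi_r,\chi'_2,\dots,\chi'_n:T\to[0,1]$ be smooth functions with disjoint supports, each attaining $1$. Write $\chi$ for their sum, and put

$$g(x,t,\theta)=\sum_j\chi_j(t)(\phi_j(\theta)-x_1)+\sum_{i\ge2}\chi'_i(t)(1-x_i)-(1-\chi(t)).$$

For $\eta<1$, the point $(2,\dots,2)$ is a Slater point. Every feasible point has all coordinates at least $1-\eta$.

Let $x^{(i)}$ have $i$th coordinate $\eta$ and all other coordinates $1+\eta$. Fix $\eta$ so small that $|x^{(i)}|^2<n(1-\eta)^2-1/2$. Then each subprogram must exclude every $x^{(i)}$.

For $i\ge2$, excluding $x^{(i)}$ requires an index with $\chi'_i>0$. This uses $n-1$ distinct indices. Excluding $x^{(1)}$ requires $\theta$ to lie in one of the open sets

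$$V_j=\{\theta:\phi_j(\theta)\chi_j(\tau_k(\theta))>0\text{ for some }k\}\subset U_j.$$

Thus the $V_j$ cover $\Theta$, and no point lies in more than $N-(n-1)$ of them. Therefore $N-n+1\ge p+1$. ■

## 5. A HELLY-TYPE THEOREM WITH PARAMETERS

If an arbitrarily small error is accepted, the bound $n+p$ needs neither smoothness nor perturbation. In this section $T$ is any path-connected space, $D\subset R^n$ is compact and convex, and $\Theta,\Xi$ are compact metric spaces with $\dim\Theta\le p$.

The first lemma uses the device of systematic sampling [13].

**Lemma 5.1.** *Let $F_1,\dots,F_s$ be closed subsets of a compact metric space $X$, with no point in more than $N\ge1$ of them, and let $\hat t_1,\dots,\hat t_s\in T$. There are continuous $\tau_1,\dots,\tau_N:X\to T$ such that $\hat t_j$ is among the $\tau_i(z)$ whenever $z\in F_j$.*

*Proof.* Choose continuous $\lambda_j:X\to[0,1]$, equal to $1$ on $F_j$, with at most $N$ of them nonzero at each point. Starting at $0$, lay out consecutive open intervals $A_j(z)$ of lengths $(1+1/N)\lambda_j(z)$. They lie in $(0,N+1)$.

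For $i=1,\dots,N$, let $d_{ij}(z)$ be the distance from $i$ to the complement of $A_j(z)$. These functions are continuous, and for each $i$ at most one of them is positive. If $z\in F_j$, the integer $i$ nearest the midpoint of $A_j(z)$ has $d_{ij}(z)\ge1/(2N)$.

Take paths $\gamma_j:[0,1]\to T$ from a fixed $t_0$ to $\hat t_j$. Put $\tau_i=\gamma_j(\min\{1,2Nd_{ij}\})$ where $d_{ij}>0$, and $\tau_i=t_0$ elsewhere. ■

**Theorem 5.2.** *For each $t\in T$, let $\theta\mapsto K_t(\theta)\subset D$ have convex values and closed graph. Put $K(\theta)=\bigcap_tK_t(\theta)$.*

(a) *Let $(\theta,\xi)\mapsto L(\theta,\xi)\subset D$ have convex values and closed graph. If $K(\theta)$ is always nonempty and disjoint from $L(\theta,\xi)$, there are $n+p$ continuous maps $\tau_i:\Theta\times\Xi\to T$ such that $\bigcap_iK_{\tau_i(\theta,\xi)}(\theta)$ is always disjoint from $L(\theta,\xi)$.*

(b) *If $K(\theta)$ is always empty, there are $n+p+1$ continuous maps $\tau_i:\Theta\to T$ such that $\bigcap_iK_{\tau_i(\theta)}(\theta)$ is always empty.*

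*Proof.* (a) Write $z=(\theta,\xi)$. Strict separation and a partition of unity give affine functions $l_z$, continuous in $z$, that are negative on $K(\theta)$ and positive on $L(z)$.

For fixed $\theta$, the set of $x\in D$ with $l_{\theta,\xi}(x)\ge0$ for some $\xi$ is compact. Each of its points can be strictly separated from some $K_t(\theta)$. By compactness we obtain a finite open cover $(U_u)$ of $\Theta$, with no point in more than $p+1$ members, and affine functions $a_1,\dots,a_s$, each assigned a member $U_{u(j)}$ and an index $\hat t_j$. They can be chosen so that, for $\theta\in U_u$:

1. $a_j<0$ on $K_{\hat t_j}(\theta)$ whenever $u(j)=u$;
2. if $x\in D$ and $a_j(x)\le1$ for all $j$ with $u(j)=u$, then $l_{\theta,\xi}(x)<0$ for all $\xi$.

Let $(\rho_u)$ be a subordinate partition of unity, and let $M>0$ bound all $|a_j|$ on $D$. For numbers $\epsilon_j\in(0,1)$ put

$$\beta_j(\theta)=\epsilon_j+M\max\{0,\,1-(p+1)\rho_{u(j)}(\theta)\},$$

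and consider the program

$$\max\ l_z(x)\quad\text{s.t.}\quad a_j(x)\le\beta_j(\theta),\quad j=1,\dots,s,\qquad x\in D.\tag{4}$$

The vectors $(a_j(x)-\beta_j(\theta)+\epsilon_j)_j$ lie in a finite union of affine spaces of dimension at most $n+p$, independent of the $\epsilon_j$. We can therefore choose the $\epsilon_j$ so that at most $n+p$ constraints of (4) are ever active together.

Every point of $K(\theta)$ satisfies the $j$th constraint with slack at least $\epsilon_j$. Hence Lagrange multipliers exist and are uniformly bounded. The set of triples $(z,x^*,\mu)$, with $(x^*,\mu)$ a Lagrangian saddle point of (4), is thus compact. Some $\rho_u(\theta)$ is at least $1/(p+1)$, so property 2 makes every optimal value negative. By compactness they are all at most $-\eta$, for some $\eta>0$.

Choose $\delta>0$ with $s\delta M<\eta$. Let $F_j$ be the closed set of $z$ for which some multiplier has $\mu_j\ge\delta$. If $z\in F_j$, the $j$th constraint is active at every optimal solution. So no $z$ lies in more than $n+p$ of the $F_j$. Activity also forces $\rho_{u(j)}(\theta)>0$, and hence $\theta\in U_{u(j)}$.

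Suppose $x\in D$ lies in $K_{\hat t_j}(\theta)$ for every $j$ with $z\in F_j$. By property 1 and the saddle point inequality,

$$l_z(x)\le-\eta+\sum_j\mu_j\bigl(a_j(x)-\beta_j(\theta)\bigr)\le-\eta+s\delta M<0.$$

Thus $x\notin L(z)$, and Lemma 5.1 completes the proof of (a).

(b) Apply (a) in $R^{n+1}$ to the sets $\operatorname{conv}\bigl(\{0\}\cup(K_t(\theta)\times\{1\})\bigr)$, whose intersection is $\{0\}$, with $L=D\times\{1\}$. ■

**Corollary 5.3.** *Let $f$, and $g(\cdot,t,\cdot)$ for each $t$, be lower semicontinuous, and quasiconvex in $x$. Suppose the programs* (C) *with $v=0$ are all feasible and have a continuous optimal value on $\Theta\times\Xi$. For every $\varepsilon>0$ there are $n+p$ continuous maps $\Theta\times\Xi\to T$ whose subprograms all give the optimal value within $\varepsilon$.*

*Proof.* Apply Theorem 5.2(a), with $K_t(\theta)=\{x\in D:g(x,t,\theta)\le0\}$ and with $L(\theta,\xi)$ the set where $f$ is at most the optimal value minus $\varepsilon$. ■

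By Theorem 4.3, the number $n+p$ in this corollary is best possible for every compact metric space $\Theta$ of dimension $p$.
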